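# SQUARE ROOT FACTORIZATION OF RECURSIVELY LOW-RANK MATRICES BY BORDERED ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen showed that an $n\times n$ Hermitian positive definite matrix $A$, given in recursively low-rank compressed form, has a factorization $A=GG^*$ in which $G$ has the same tree, rank, and left bases. The time and storage costs are $O(n)$ when the rank, the leaf sizes, and the numbers of children are bounded. We give a short proof of this result. Each diagonal block is bordered with its basis, and the border is treated as one more child. All the tree recurrences then become a single Schur complement update. The proof needs no Riccati equation, diagonal shift, or correction pass, and the factor is triangular in the order of the tree. Independently, we give a short proof of Chen's theorem on the Riccati equation with Hermitian coefficients that arises in the original construction. All statements concern exact arithmetic.

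**Key words.** Compressed matrix, Cholesky factorization, Schur complement, Riccati equation

**AMS subject classifications.** 65F30, 15A23

## 1. Introduction

We are concerned with the factorization

$$A=GG^* \tag{1.1}$$

of a Hermitian positive definite matrix $A\in\mathbb C^{n\times n}$. When $A$ is a covariance matrix, $G$ maps a standard Gaussian vector to a sample with covariance $A$. A dense factorization takes $O(n^3)$ operations, so for large $n$ one wants both matrices in compressed form.

Chen [3] showed that if $A$ is *recursively low-rank compressed*, then a factor $G$ with the same structure can be computed in $O(n)$ time and storage, for bounded rank, leaf size, and number of children. This is the main result of [3], and we state it as Theorem 3.1. The construction there starts from the leaves. To merge the factors of the children of a node, it solves a Riccati equation

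$$\Lambda=D+D^*+D\Xi D^*. \tag{1.2}$$

This requires a theorem on solving (1.2), a second theorem relating its hypothesis to definiteness, and shifts computed from matrix pencils to make the split diagonal blocks definite. Moreover, a merge alters the factors already computed. A second traversal must collect these alterations to keep the cost linear. Chen and Stein [4] later treated a variant of the structure in which siblings share their coefficients; we use the structure of [3].

Several factorizations are known for related structures. Ambikasaran, O'Neil, and Singh [1] also merge from the leaves by solving a quadratic matrix equation. They obtain a factor in product form and remark that the cost is linear for nested bases. For hierarchically semiseparable (HSS) matrices, which correspond to binary trees, a linear-cost ULV factorization is given in [12] and an approximate triangular factorization in [13].

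The work closest to ours is the linear-time LU factorization of HSS matrices, due to Lyons [10] and proved by Sheng, Dewilde, and Chandrasekaran [11]; see also the outline in [2, Section 4]. The observation that triangular factors inherit the structure belongs to that work. As we recall it, so does the idea of passing a small correction down the tree and a small product back up, with separate recurrences for these two matrices and for the components of the factors. We use both ideas. The binary case does not directly give Theorem 3.1, because refining a tree to a binary one may increase the rank.

Our contribution is a proof in which no such system of recurrences has to be derived or checked. We border a diagonal block with its basis and observe that the border has the form of an additional child. One step of ordinary block elimination is then the whole argument, for any number of children. Bordering a matrix in order to read off a Schur complement is a classical device (see, e.g., [2, Section 2]). An array that lists the children and the parent of a node together appears, as a means of representation, in the "spinner matrices" of [7].

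Section 2 fixes the notation, and Section 3 proves the factorization theorem. Although (1.2) is no longer needed, Section 4 gives a short proof of the theorem of [3] about it. Section 5 records the algorithm, Section 6 gives the prefactors of its cost, and Section 7 concludes.

## 2. Recursively low-rank compressed matrix

We follow the notation of [3].

**Definition 2.1.** *A* partitioning tree *is a rooted tree whose nodes $i$ carry nonempty index sets $I_i$. The root carries $\{1,\dots,n\}$. A nonleaf node $i$ has $s_i\ge2$ children, whose sets partition $I_i$.*

Write $n_i=|I_i|$ and $A_{kl}=A(I_k,I_l)$.

**Definition 2.2.** *A matrix $A$ is* recursively low-rank compressed *with rank $r$ if there are bases $U_i,V_i\in\mathbb C^{n_i\times r}$ and coefficients $\Sigma_{kl},W_{ki},Z_{ki}\in\mathbb C^{r\times r}$ such that*

$$A_{kl}=U_k\Sigma_{kl}V_l^*,\qquad U_i(I_k,:)=U_kW_{ki},\qquad V_i(I_k,:)=V_kZ_{ki}$$

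*whenever $k$ and $l$ are distinct children of $i$. The stored* components *are the coefficients and, for leaves $i$ only, $A_{ii}$, $U_i$, and $V_i$.*

The bases need not have full rank. As in [3], a Hermitian $A$ is given with equal left and right bases:

$$A_{kl}=U_k\Sigma_{kl}U_l^*,\qquad \Sigma_{lk}=\Sigma_{kl}^*,\qquad U_i(I_k,:)=U_kW_{ki}. \tag{2.1}$$

The factor must keep the $U_i$ and the $W_{ki}$, and satisfy

$$G_{kl}=U_k\Omega_{kl}V_l^*,\qquad V_i(I_k,:)=V_kZ_{ki}. \tag{2.2}$$

In [3], each diagonal block is also split as $A_{ii}=B_{ii}+U_i\Sigma_{ii}U_i^*$, and likewise for $G$. Such a splitting only defines $B_{ii}$ and places no condition on the matrix. We discard any given splitting and take $\Sigma_{ii}=\Omega_{ii}=0$.

Fix an order of the children of each node, and number the indices leaf by leaf in depth-first order. This symmetric permutation preserves (1.1), (2.1), and (2.2). Triangularity always refers to this numbering.

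## 3. Computing factorization (1.1)

The result to be proved is the following.

**Theorem 3.1.** *Let $A$ be Hermitian positive definite and given in the form (2.1), with any partitioning tree and any rank $r$. Then $A=GG^*$ for a lower triangular $G$ of the form (2.2), with the same tree and rank. If $r$, the leaf sizes, and the numbers of children are bounded, the components of $G$ can be computed from those of $A$ in $O(n)$ time and storage.*

We use two textbook facts [6]: a positive definite matrix has a Cholesky factorization, and its principal submatrices and Schur complements are positive definite.

*Proof.* We show the following by induction on the height of a node $i$.

> For every Hermitian $S\in\mathbb C^{r\times r}$ such that $A_{ii}+U_iSU_i^*$ is positive definite, there are a lower triangular $G_{ii}$ and a basis $V_i$, satisfying (2.2) on the subtree of $i$, such that
> $$G_{ii}G_{ii}^*=A_{ii}+U_iSU_i^*,\qquad G_{ii}V_i=U_i. \tag{3.1}$$

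Along the way we compute $\Theta_i=V_i^*V_i$. At the root, the choice $S=0$ gives the factorization.

If $i$ is a leaf, a dense Cholesky factorization and a triangular solve give (3.1), and we form $\Theta_i$ directly.

Otherwise, label the children $1,\dots,s$. Append a fictitious child $e=s+1$ with $U_e=I$ and $A_{ee}=0$, both of size $r\times r$. Define a Hermitian block matrix $C$ by

$$C_{kl}=\Sigma_{kl}+W_{ki}SW_{li}^*,\qquad C_{ke}=C_{ek}^*=W_{ki},\qquad C_{ee}=0\qquad(k,l\le s). \tag{3.2}$$

By (2.1),

$$\begin{bmatrix}A_{ii}+U_iSU_i^*&U_i\\U_i^*&0\end{bmatrix}=\Big[\,\delta_{kl}A_{kk}+U_kC_{kl}U_l^*\,\Big]_{k,l=1}^{e}, \tag{3.3}$$

where the term $\delta_{kl}A_{kk}$ is present only for $k=l$. We perform $s$ steps of block Cholesky elimination on (3.3), and check that each step changes only $C$ in the remaining blocks.

Suppose that before step $j$, the blocks with $k,l\ge j$ have the form in (3.3), with $C$ Hermitian. The pivot $A_{jj}+U_jC_{jj}U_j^*$ is positive definite, because it is also the $j$th block pivot of $A_{ii}+U_iSU_i^*$. The induction hypothesis for the child $j$ and the matrix $C_{jj}$ therefore supplies $G_{jj}$, $V_j$, and $\Theta_j$. The blocks of the factor below $G_{jj}$ are

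$$U_kC_{kj}U_j^*G_{jj}^{-*}=U_kC_{kj}V_j^*\qquad(j<k\le e). \tag{3.4}$$

Hence the step subtracts $U_kC_{kj}\Theta_jC_{jl}U_l^*$ from block $(k,l)$. This amounts to the update

$$\boxed{\,C_{kl}\leftarrow C_{kl}-C_{kj}\Theta_jC_{jl}\qquad(j<k,l\le e),\,} \tag{3.5}$$

which keeps $C$ Hermitian.

After $s$ steps, only the block $C_{ee}$ remains. Let $V_i^*$ be the last block row of the computed factor, and let $G_{ii}$ be the lower triangular part above it. Then

$$\begin{bmatrix}A_{ii}+U_iSU_i^*&U_i\\U_i^*&0\end{bmatrix}=\begin{bmatrix}G_{ii}\\V_i^*\end{bmatrix}\begin{bmatrix}G_{ii}^*&V_i\end{bmatrix}+\begin{bmatrix}0&0\\0&C_{ee}\end{bmatrix}.$$

The first block row is (3.1), and the corner gives $\Theta_i=-C_{ee}$. Row and column $j$ of $C$ do not change from step $j$ onward. Thus (3.4) is exactly (2.2), with

$$\Omega_{kj}=C_{kj},\quad\Omega_{jk}=0\quad(j<k\le s),\qquad Z_{ji}=C_{je}\quad(j\le s). \tag{3.6}$$

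This completes the induction.

Each node is visited once. At a nonleaf node, the only computations are (3.2) and (3.5). Under the stated bounds, every node therefore takes constant time and storage, and there are fewer than $2n$ nodes. ∎

## 4. Solving (1.2)

This section is independent of the rest of the paper. The following is Theorem 4.1 of [3], where $\Lambda$ is Hermitian and $\Xi$ is positive semidefinite. We need only that both are Hermitian. We also prove that $Q_{11}$ is invertible, which is used without proof in [3].

**Theorem 4.1.** *Let $\Lambda,\Xi\in\mathbb C^{m\times m}$ be Hermitian, and suppose that every eigenvalue of $I+\Xi\Lambda$ is positive. Then*

$$M=\begin{bmatrix}I&\Xi\\\Lambda&-I\end{bmatrix}$$

*has a Schur decomposition*

$$M=Q\begin{bmatrix}S_{11}&S_{12}\\0&S_{22}\end{bmatrix}Q^*,\qquad Q=\begin{bmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix}\ \text{unitary}, \tag{4.1}$$

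*in which the $m\times m$ blocks $S_{11}$ and $S_{22}$ are upper triangular with positive and negative diagonals, respectively. For every such decomposition, $Q_{11}$ is invertible and $Q_{21}Q_{11}^{-1}$ is a Hermitian solution of (1.2).*

We write down the solution first and then recognize it in (4.1). The formula is of the kind used by Fasi, Higham, and Liu [5] for square roots of low-rank updates of the identity. The connection between Riccati equations and invariant subspaces is classical [9].

We use the definition of a matrix function [8, Chapter 1]. If $f$ is analytic near the spectrum of $X$, then $f(X)=p(X)$, where $p$ is the Hermite interpolant of $f$ on that spectrum. The map $f\mapsto f(X)$ respects sums and products.

*Proof.* On $(-1,\infty)$, which contains the spectrum of $X=\Xi\Lambda$, the function $f(x)=1/(1+\sqrt{1+x})$ satisfies

$$2f+xf^2=1,\qquad 1+xf=\sqrt{1+x}.$$

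Put $D=\Lambda f(X)$. The interpolant is real, so $D$ is a real combination of the Hermitian matrices $\Lambda(\Xi\Lambda)^k$ and is Hermitian. The first identity gives $2D+D\Xi D=\Lambda$, which is (1.2). The second shows that $R=I+\Xi D$ has positive eigenvalues. Multiplying out, we obtain

$$M\begin{bmatrix}I&0\\D&I\end{bmatrix}=\begin{bmatrix}I&0\\D&I\end{bmatrix}\begin{bmatrix}R&\Xi\\0&-R^*\end{bmatrix}.$$

Hence $M$ has $m$ positive and $m$ negative eigenvalues. Schur's theorem allows any order of the eigenvalues, so (4.1) exists. Both $\left[\begin{smallmatrix}I\\D\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}Q_{11}\\Q_{21}\end{smallmatrix}\right]$ are bases for the sum of the generalized eigenspaces of the positive eigenvalues. They therefore differ by an invertible right factor. The top block shows that this factor is $Q_{11}$, and the bottom block gives $Q_{21}=DQ_{11}$. ∎

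For completeness, the companion Theorem 4.2 of [3] concerns a matrix $B=GG^*+U\Lambda U^*$, where $G$ is invertible, $GV=U$, and $\Xi=V^*V$. It states that $B$ is positive definite exactly when $I+\Xi\Lambda$ has positive eigenvalues. As in [3], this holds because $B=G(I+V\Lambda V^*)G^*$, and because $V\Lambda V^*$ and $\Xi\Lambda$ have the same nonzero eigenvalues.

## 5. Formal algorithm

Algorithm 1 transcribes the proof of Theorem 3.1. The call $\mathrm{Factor}(\mathrm{root},0)$ stores all the new components of $G$. Factorizations and linear solves occur only at the leaves, and real input gives real output.

**Algorithm 1.** Factorizing $A=GG^*$ by bordered elimination.

```
subroutine Factor(i, S)
    if i is a leaf then
        G_ii ← Cholesky factor of A_ii + U_i S U_i*
        V_i  ← G_ii^{-1} U_i
        return V_i* V_i
    end if
    form C by (3.2), with children 1, ..., s and e = s + 1
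    for j = 1, ..., s do
        Θ ← Factor(j, C_jj)
        C_kl ← C_kl − C_kj Θ C_jl   for all k, l in {j+1, ..., e}
    end for
    store Ω and Z by (3.6)
    return −C_ee
end subroutine
```

To compare with the approach through separate recurrences, take $s=2$ and abbreviate $W_j=W_{ji}$ and $Z_j=Z_{ji}$. Let $S_j$ be the matrix passed to child $j$. Unrolling the loop gives

$$\begin{aligned}
S_1&=W_1SW_1^*, & S_2&=W_2SW_2^*-\Omega_{21}\Theta_1\Omega_{21}^*,\\
Z_1&=W_1, & Z_2&=W_2-\Omega_{21}\Theta_1W_1,\\
\Omega_{21}&=\Sigma_{21}+W_2SW_1^*,\qquad & \Theta_i&=Z_1^*\Theta_1Z_1+Z_2^*\Theta_2Z_2.
\end{aligned}$$

The three rows describe the modified pivots, the nesting of the new bases, and the coupling and Gram matrices. In Section 3, all six quantities are blocks of the one matrix $C$, up to the sign of $\Theta_i$. None of them needs an argument of its own.

## 6. Cost analysis

We now make the prefactors explicit, counting arithmetic operations and scalar square roots. A leaf takes $O(n_i^3+n_i^2r+n_ir^2)$ operations and $O((n_i+r)^2)$ storage. A nonleaf node holds $(s_i+1)^2$ blocks of size $r\times r$ and updates each at most $s_i$ times. It takes $O(s_i^3r^3)$ operations and $O(s_i^2r^2)$ storage. For an arbitrary tree, the time is therefore

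$$O\Big(\sum_{i\ \text{leaf}}(n_i^3+n_i^2r+n_ir^2)+\sum_{i\ \text{nonleaf}}s_i^3r^3\Big).$$

The setting analyzed in [3] is a complete $s$-ary tree with leaves of size $n_0$. It has $n/n_0$ leaves and fewer nonleaf nodes. The time and the storage become

$$O\big(n(n_0^2+n_0r+r^2+s^3r^3/n_0)\big)\qquad\text{and}\qquad O\big(n(n_0+r+s^2r^2/n_0)\big),$$

which are the bounds of [3].

## 7. Concluding remarks

For a Hermitian positive definite matrix of the form (2.1), the ordinary Cholesky factor in the order of the tree already has the structure sought in [3]. Once the basis of a node is regarded as an extra child, the update (3.5) both proves this fact and computes the factor. The argument needs no balance of the tree and no rank assumption on the bases.

The factor generally differs from that of [3], and Algorithm 1 visits siblings in sequence, whereas the algorithm of [3] can treat them independently. We have made no rounding error analysis or numerical experiments, so a comparison of the two methods in floating point arithmetic remains to be done.
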